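# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DECENTRALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main theorem of Gu and Chen (2024): the Polyak–Ruppert averaged estimator in decentralized federated learning is asymptotically normal and efficient when $K=o(T^{2\alpha-1})$. Here $K$ is the number of clients, $T$ is the local sample size and the step sizes are of order $t^{-\alpha}$. The proof covers heterogeneous clients, unequal weights, local updates, projections and both convexity regimes of the original theorem. The only limit theorem it uses is Lyapunov's for independent vectors. The same estimates show that the one-step estimator with $\alpha=1$ is efficient when $K=o(T/\log^2T)$. An example shows that neither restriction on $K$ can be relaxed.

*MSC2020 subject classifications.* Primary 62L20; secondary 62F12.

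*Key words and phrases.* Consensus error, decentralized stochastic gradient descent, federated learning, Polyak–Ruppert averaging.

## 1. Introduction

Stochastic gradient descent (SGD), which goes back to Robbins and Monro (1951), computes an M-estimate while reading each observation once. Chung (1954) found the convergence rate and the limit law of its iterates. Ruppert (1988) and Polyak and Juditsky (1992) showed that the time average of the iterates, now called the Polyak–Ruppert (PR) average, is efficient for step sizes of order $t^{-\alpha}$ with $1/2<\alpha<1$.

In federated learning (McMahan et al. (2017)) the data stay with $K$ clients whose distributions may differ. In the decentralized federated learning (DFL) algorithm (Wang and Joshi (2021)), each client runs SGD and periodically averages with its neighbors. For fixed $K$, limit theorems for averaged distributed algorithms were obtained by Bianchi, Fort and Hachem (2013), Li et al. (2022) and Hu, Ma and Eun (2024).

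Gu and Chen (2024), hereafter GC, let $K$ diverge. Their Theorem 3 states that the PR average remains efficient when $K=o(T^{2\alpha-1})$. As laid out in their main text, it rests on a boundedness lemma, an explicit consensus bound and a sharp mean squared error bound for the network average. The last of these uses self-concordance when strong convexity fails. Bonnerjee, Karmakar and Wu (2025) proved Berry–Esseen bounds for the algorithm without projection, under strong convexity and fourth moments. They weight the noise by products of matrices and then compare the resulting covariance with the sandwich matrix.

This paper proves Theorem 3 of GC by a shorter route. The condition $K=o(T^{2\alpha-1})$ says exactly that an error of mean size $\eta_t$ at step $t$, where $\eta_t$ is the step size, is negligible after averaging. It is therefore enough to know that the clients have mean squared error $O(\eta_t)$, with no gain from $K$, and disagree by $O(\eta_t)$. One induction gives both facts in both convexity regimes. The disagreement, the curvature and the projection then form a single remainder that is $O(\eta_t)$ in $L^1$, and a summation by parts leaves a sum of i.i.d. vectors. The sharp mean squared error bound, self-concordance, matrix products, almost sure convergence and martingale limit theory are not needed.

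The tools are classical. Lemma 1 is a form of Chung's lemma. The joint control of the network mean and the disagreement appears in Bianchi, Fort and Hachem (2013). Separating the noise from the remainder in a linearized recursion goes back at least to Polyak and Juditsky (1992). Summation by parts is used for averaged SGD by Pelletier (2000), Bach and Moulines (2011) and Godichon-Baggioni (2016). The contribution here is an arrangement of these tools that is uniform in $K$ and absorbs the projection using only second moments.

Section 2 fixes the model. It also makes explicit that the true parameter is interior, which GC use tacitly and without which their theorem is false. Section 3 gives the nonasymptotic bounds and Section 4 the main theorem. Section 5 treats the one-step estimator and shows that the range $K=o(T)$ in Theorem 6 of GC needs a logarithmic correction. A discussion follows in Section 6. All proofs are in the Supplementary Material (SM) appended below, where Sections S1 and S2 contain the whole proof of the main theorem.

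## 2. Preliminaries

Client $k$ has a loss $f_k$ and observes $\xi_t^k\sim\mathcal P_k$ at step $t$, independently over $k$ and $t$. Its risk is $F_k(\theta)=\mathrm E f_k(\theta;\xi^k)$, and $\mathrm E\nabla f_k(\theta;\xi^k)=\nabla F_k(\theta)$. The target is

$$\theta_K^*=\arg\min_{\theta\in\Phi}F(\theta),\qquad F=\sum_{k=1}^Kw_kF_k.$$

The set $\Phi\subseteq\mathbb R^d$ is closed and convex. The weights are positive, sum to one and satisfy $Kw_k\le b_2$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $J=K^{-1}\mathbf 1\mathbf 1^\top$. The constants in all assumptions are free of $K$ and $T$. The notation $a\lesssim b$ means $a\le cb$ with $c$ free of $t$, $k$, $K$ and $T$.

### 2.1. The network and the DFL algorithm

Fix an integer $\tau\ge1$ and a connection matrix $C$. Put $C_t=C$ when $\tau$ divides $t$, and $C_t=I$ otherwise. All clients start at $\hat\theta_0\in\Phi$, and the matrix $\widehat\Theta_t=(\hat\theta_t^1,\dots,\hat\theta_t^K)$ evolves by

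$$\widehat\Theta_t=\mathrm M_\Phi\big((\widehat\Theta_{t-1}-\eta_tG_t)C_t\big). \tag{1}$$

Here $G_t$ has columns $g_t^k=Kw_k\nabla f_k(\hat\theta_{t-1}^k;\xi_t^k)$, and $\mathrm M_\Phi$ projects each column onto $\Phi$. The PR-averaged estimator is

$$\bar\theta_T=\frac1{TK}\sum_{t=1}^T\sum_{k=1}^K\hat\theta_t^k.$$

**ASSUMPTION 2.1.** The matrix $C$ is symmetric with nonnegative entries, $C\mathbf 1=\mathbf 1$, and $\|C-J\|_2\le\rho$ for some $\rho\in(0,1)$.

**ASSUMPTION 2.2.** For some $r>0$, the set $\Phi$ contains the ball of radius $r$ about $\theta_K^*$. Moreover, $\sup_K|\theta_K^*|<\infty$.

### 2.2. The step sizes

**ASSUMPTION 2.3.** $\eta_t=D(t+\gamma)^{-\alpha}$ for $t\ge0$, where $D,\gamma>0$ and $1/2<\alpha\le1$.

In particular, $\eta_{t-1}\lesssim\eta_t$ and $\sum_t\eta_t^2<\infty$. The following recursion is used three times.

**LEMMA 1.** *Under Assumption 2.3, let $m>0$ and $c,A\ge0$, with $mD>1$ if $\alpha=1$. Suppose that $u_t\ge0$ and*

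$$u_t\le(1-m\eta_t+c\eta_t^2)u_{t-1}+A\eta_t^2\qquad(t\ge1).$$

*Then $u_t\le c'(u_0+A)\eta_t$, where $c'$ depends only on $m,c,D,\gamma$ and $\alpha$.*

## 3. Nonasymptotic analysis of the DFL iterates

Let $x_t^k=\hat\theta_t^k-\theta_K^*$ and $X_t=(x_t^1,\dots,x_t^K)$. Write $\bar x_t$ and $\bar g_t$ for the means of the columns of $X_t$ and $G_t$. For a random $d\times K$ matrix $X$ with columns $x^k$, define

$$\|X\|^2=\frac1K\sum_{k=1}^K\mathrm E|x^k|^2,\qquad X^\perp=X(I-J).$$

Thus $\|X_t\|^2$ is the average mean squared error of the clients, and $\|X_t^\perp\|^2$ is the consensus error.

### 3.1. Local and consensus errors

**ASSUMPTION 3.1.** There are constants $L$ and $B$ such that, for all $k$ and all $\theta,\theta'\in\Phi$,

$$\mathrm E|\nabla f_k(\theta;\xi^k)-\nabla f_k(\theta';\xi^k)|^2\le L^2|\theta-\theta'|^2,\qquad \mathrm E|\nabla f_k(\theta_K^*;\xi^k)|^2\le B^2.$$

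**ASSUMPTION 3.2.** There is $m>0$ such that $\nabla F(\theta)^\top(\theta-\theta_K^*)\ge m|\theta-\theta_K^*|^2$ on $\Phi$. If $\alpha=1$, then also $mD>1$.

Assumption 3.2 concerns only the federated risk, so the individual $F_k$ need not be convex.

**LEMMA 2.** *Under Assumptions 2.1–2.3, 3.1 and 3.2,*

$$\|X_t\|^2\lesssim\eta_t\qquad\text{and}\qquad\|X_t^\perp\|\lesssim\eta_t.$$

### 3.2. Linearization of the network average

**ASSUMPTION 3.3.** The risk $F$ is twice differentiable on $\Phi$, and $\|\nabla^2F(\theta)-H\|_2\le L_H|\theta-\theta_K^*|$ there, where $H=\nabla^2F(\theta_K^*)$.

Let $\mathcal F_t$ be the history up to step $t$, and let $\zeta_t=\bar g_t-\mathrm E(\bar g_t\mid\mathcal F_{t-1})$.

**LEMMA 3.** *Under Assumptions 2.1–2.3 and 3.1–3.3,*

$$\bar x_t=\bar x_{t-1}-\eta_t(H\bar x_{t-1}+\zeta_t+R_t),\qquad\text{where }\ \mathrm E|R_t|\lesssim\eta_t. \tag{2}$$

*Moreover,*

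$$\mathrm E|\bar x_t|\lesssim\sqrt{\eta_t/K}+\eta_t. \tag{3}$$

**REMARK.** The benefit of having $K$ clients first appears in (3), after the recursion has been made linear. Since (3) concerns a first moment, the quadratic terms in $R_t$ require only the second moments of Lemma 2.

## 4. Asymptotic normality of the PR-averaged estimator

Define the aggregated noise at the true parameter, its covariance and its normalized sum by

$$\epsilon_t=\sqrt K\sum_{k=1}^Kw_k\{\nabla f_k(\theta_K^*;\xi_t^k)-\nabla F_k(\theta_K^*)\},\qquad S=\mathrm E\,\epsilon_1\epsilon_1^\top,\qquad Z_T=\frac1{\sqrt T}\sum_{t=1}^T\epsilon_t.$$

For each $K$, the vectors $\epsilon_t$ are i.i.d. and centered.

**ASSUMPTION 4.1.** There are $\ell,\delta,C_e>0$ such that $S\succeq\ell I$ and $\mathrm E|\epsilon_1|^{2+\delta}\le C_e$.

Put

$$\Gamma_T=\sum_{t=1}^T\eta_t,\qquad\Lambda=\sqrt{K/T}\;\Gamma_T.$$

The order of $\Lambda$ is $\sqrt{K/T^{2\alpha-1}}$ if $\alpha<1$, and $\sqrt{K/T}\,\log T$ if $\alpha=1$.

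**THEOREM 1.** *Let Assumptions 2.1–2.3 and 3.1–3.3 hold.*

(i) *For all $K\ge1$ and $T\ge2$,*

$$\mathrm E\big|\sqrt{TK}\,H(\bar\theta_T-\theta_K^*)+Z_T\big|\lesssim T^{(\alpha-1)/2}+\Lambda. \tag{4}$$

(ii) *Suppose also that Assumption 4.1 holds, that $\alpha<1$, and that $K$ is fixed or $K=o(T^{2\alpha-1})$. Then, as $T\to\infty$,*

$$\sqrt{TK}\,S^{-1/2}H(\bar\theta_T-\theta_K^*)\xrightarrow{d}\mathcal N(0,I). \tag{5}$$

Part (ii) contains Theorem 3 of GC, whose hypotheses are checked against ours in Section S2. A term of the order of $\Lambda$ also appears in the bounds of Bonnerjee, Karmakar and Wu (2025).

**REMARK (The interior condition).** The ball in Assumption 2.2 exists automatically when $\Phi=\mathbb R^d$. GC do not list this condition, although their expansion (27) uses $\nabla F(\theta_K^*)=0$.

A condition of this kind is unavoidable. Let $r_K$ be the distance from $\theta_K^*$ to the boundary of $\Phi$. By convexity, some unit vector $v$ satisfies $v^\top(\theta-\theta_K^*)\le r_K$ on $\Phi$. Since $\bar\theta_T\in\Phi$, the statistic $W$ in (5) obeys $u^\top W\le\sqrt{TK}\,r_K$, where $u=S^{1/2}H^{-1}v$ has length bounded away from zero. Hence (5) fails unless $\sqrt{TK}\,r_K\to\infty$. For fixed $K$, the condition is therefore necessary. If $r_K$ tends to zero, our proof still gives (4), with $r_K^{-2}\Lambda$ in place of $\Lambda$.

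**REMARK (The starting point).** The proof allows any initial estimates in $\Phi$ that are independent of the later data and satisfy $\|X_0\|\lesssim1$. It also allows any fixed schedule with a communication in every $\tau$ consecutive steps. A start outside $\Phi$ is thus covered by counting time from step 1, provided $\|X_1\|\lesssim1$. This is automatic for bounded $\Phi$.

## 5. The one-step estimator and the number of clients

Given an estimator $\widehat H$ of $H$, the one-step estimator of GC is

$$\hat\theta_T^{\rm os}=\bar\theta_T-\widehat H^{-1}\frac1T\sum_{t=1}^T\bar g_t.$$

**THEOREM 2.** *Let Assumptions 2.1–2.3, 3.1–3.3 and 4.1 hold with $\alpha=1$. If $\|\widehat H-H\|_2=o_p(1)$ and $K=o(T/\log^2T)$, then (5) holds with $\hat\theta_T^{\rm os}$ in place of $\bar\theta_T$.*

Section S3 verifies that the step size condition and the plug-in Hessian of GC meet these requirements. Theorem 6 of GC asserts the same conclusion for all diverging $K=o(T)$. The next result shows that the logarithm cannot be removed.

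**PROPOSITION 1.** *For each $\alpha\in(1/2,1]$ there is a model, defined for all even $K$, that satisfies the assumptions above and those of GC and has the following property. Let $\check\theta_T=\bar\theta_T$ if $\alpha<1$, and let $\check\theta_T=\hat\theta_T^{\rm os}$ with the plug-in Hessian if $\alpha=1$. Then, as $T,K\to\infty$,*

$$\sqrt{TK}\,S^{-1/2}H(\check\theta_T-\theta_K^*)=-Z_T-\Lambda\{1+o_p(1)\}+o_p(1). \tag{6}$$

In this model the limit is standard normal if and only if $\Lambda\to0$. The restrictions on $K$ in Theorems 1 and 2 are therefore sharp. For instance, if $\alpha=1$ and $K\sim T/\log T$, then $K=o(T)$ but the statistic in (6) tends to $-\infty$ in probability.

The cause is a bias of order $\eta_t$ that arises when clients differ in both their gradients and their Hessians. Versini, Mangold and Dieuleveut (2026) give an expansion of this bias for constant step sizes.

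## 6. Discussion

The network affects the PR average only through remainders that are controlled by Lemma 2, which is why the limit law depends on neither $C$ nor $\tau$. Theorem 1 also needs fewer hypotheses than GC impose. Convexity of the individual risks and self-concordance are dropped, and the local gradients need be bounded only at $\theta_K^*$.

We have not tracked the dependence of the constants on $\rho$ and $\tau$. The explicit consensus bound of GC remains informative for sparse networks, and the bounds of Bonnerjee, Karmakar and Wu (2025) remain the reference for distributional rates.

## SUPPLEMENTARY MATERIAL

For each $K$ we translate the coordinates so that $\theta_K^*=0$. This is an interior minimizer, so $\nabla F(0)=0$. By Assumption 3.1 and Jensen's inequality, each $\nabla F_k$ is $L$-Lipschitz on $\Phi$, $|\nabla F_k(0)|\le B$, and

$$\mathrm E(|g_t^k|^2\mid\mathcal F_{t-1})\lesssim1+|x_{t-1}^k|^2. \tag{S.1}$$

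Integrating Assumption 3.3 along a segment gives

$$|\nabla F(x)-Hx|\le\tfrac12L_H|x|^2\qquad(x\in\Phi). \tag{S.2}$$

Letting $x\to0$ in Assumption 3.2 and in the Lipschitz bound shows that $mI\preceq H\preceq LI$.

### S1. Proof of the main theorem

**PROOF OF LEMMA 1.** The ratio $v_t=u_t/\eta_t$ satisfies $v_t\le\beta_tv_{t-1}+A\eta_t$, where

$$\beta_t=(1-m\eta_t+c\eta_t^2)\frac{\eta_{t-1}}{\eta_t}=1-m\eta_t+\frac\alpha t+o(\eta_t).$$

Since $\alpha<1$ or $mD>1$, there are $m'>0$ and $t_0$ such that $0\le\beta_t\le1-m'\eta_t$ for $t>t_0$. For these $t$ we get $v_t\le\max\{v_{t-1},A/m'\}$. The first $t_0$ steps give $\max_{t\le t_0}v_t\lesssim u_0+A$. ∎

**PROOF OF LEMMA 2.** Let $N_t=1+\max_{s\le t}\|X_s\|^2$. By (S.1), $\|G_t\|^2\lesssim N_{t-1}$, so every $N_t$ is finite.

*Disagreement.* The projection is nonexpansive and fixes $0$. It therefore increases neither $\|X\|$ nor $\|X^\perp\|$, the latter because

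$$\|X^\perp\|^2=\frac1{2K^2}\sum_{j,k}\mathrm E|x^j-x^k|^2.$$

Multiplication by $C$ does not increase $\|X\|$, and $(XC)^\perp=X^\perp(C-J)$. Hence (1) gives

$$\|X_t^\perp\|\le\rho_t\big(\|X_{t-1}^\perp\|+\eta_t\|G_t\|\big),$$

where $\rho_t=\rho$ at communication steps and $\rho_t=1$ otherwise. Iterating,

$$\|X_t^\perp\|\lesssim N_t^{1/2}\sum_{s=0}^t\rho^{\lfloor(t-s)/\tau\rfloor}\eta_s\lesssim N_t^{1/2}\eta_{t+1}. \tag{S.3}$$

The last step uses $\eta_s/\eta_{t+1}\le1+(t+1-s)/\gamma$ and $\sum_{j\ge0}(j+1)\rho^{\lfloor j/\tau\rfloor}<\infty$.

*Distance to the target.* Let $\langle\cdot,\cdot\rangle$ be the inner product of the norm $\|\cdot\|$. For $X$ with columns in $\Phi$, let $\mathcal G(X)$ have columns $Kw_k\nabla F_k(x^k)$. The map $\mathcal G$ is $b_2L$-Lipschitz, and $\|\mathcal G(X)\|\lesssim1+\|X\|$. Every column of $XJ$ equals the column mean $\bar x\in\Phi$, and the columns of $\mathcal G(XJ)$ average to $\nabla F(\bar x)$. Assumption 3.2 now gives

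$$\begin{aligned}\langle\mathcal G(X),X\rangle&=\langle\mathcal G(XJ),XJ\rangle+\langle\mathcal G(X)-\mathcal G(XJ),XJ\rangle+\langle\mathcal G(X),X^\perp\rangle\\&\ge m\|XJ\|^2-c_1(1+\|X\|)\|X^\perp\|\\&\ge m\|X\|^2-c_2(1+\|X\|)\|X^\perp\|.\end{aligned}$$

The last line uses $\|XJ\|^2=\|X\|^2-\|X^\perp\|^2$ and $\|X^\perp\|\le\|X\|$.

Take $X=X_{t-1}$. Since $\mathrm E(G_t\mid\mathcal F_{t-1})=\mathcal G(X_{t-1})$, this inequality and (S.3) yield

$$\|X_t\|^2\le\|X_{t-1}-\eta_tG_t\|^2\le(1-2m\eta_t)\|X_{t-1}\|^2+c_3\eta_t^2N_{t-1}. \tag{S.4}$$

In particular, $N_t\le(1+c_3\eta_t^2)N_{t-1}$. As $\sum_t\eta_t^2<\infty$ and $N_0\lesssim1$, we get $N_t\lesssim1$. Now (S.3) is the second claim, and Lemma 1 applied to (S.4) gives the first. ∎

**PROOF OF LEMMA 3.** The identity in (2) holds with $R_t=a_t-p_t/\eta_t$, where

$$a_t=\sum_kw_k\nabla F_k(x_{t-1}^k)-H\bar x_{t-1},\qquad p_t=\bar x_t-(\bar x_{t-1}-\eta_t\bar g_t).$$

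*The drift.* Replace each $x_{t-1}^k$ in $a_t$ by $\bar x_{t-1}$, and then use (S.2) and Lemma 2. This gives

$$\mathrm E|a_t|\lesssim\|X_{t-1}^\perp\|+\|X_{t-1}\|^2\lesssim\eta_t. \tag{S.5}$$

*The projection.* Multiplication by $C_t$ preserves the column mean, so $p_t$ is the mean displacement caused by the projection. The function $\operatorname{dist}(\cdot,\Phi)$ is convex and $C_t$ is doubly stochastic. Hence

$$|p_t|\le\frac1K\sum_k\operatorname{dist}(x_{t-1}^k-\eta_tg_t^k,\Phi).$$

For $x\in\Phi$, the distance from $x-\eta g$ to $\Phi$ is at most $\eta|g|$. It is zero if both $|x|$ and $\eta|g|$ are at most $r/2$. Therefore

$$\operatorname{dist}(x-\eta g,\Phi)\le\eta|g|\,\mathbb I\{|x|>r/2\}+2\eta^2|g|^2/r.$$

Condition on $\mathcal F_{t-1}$, apply (S.1), and use $(1+|x|)\,\mathbb I\{|x|>r/2\}\le(4r^{-2}+2r^{-1})|x|^2$. We obtain

$$\mathrm E|p_t|\lesssim\eta_t\|X_{t-1}\|^2+\eta_t^2(1+\|X_{t-1}\|^2)\lesssim\eta_t^2.$$

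Together with (S.5), this proves (2).

*The first moment.* The clients are conditionally independent given $\mathcal F_{t-1}$, so $\mathrm E|\zeta_t|^2\le\|G_t\|^2/K\lesssim1/K$. Write $\bar x_t=y_t+z_t$, where $y_0=0$, $z_0=\bar x_0$ and

$$y_t=(I-\eta_tH)y_{t-1}-\eta_t\zeta_t,\qquad z_t=(I-\eta_tH)z_{t-1}-\eta_tR_t.$$

We have $\|I-\eta_tH\|_2^2\le1-2m\eta_t+L^2\eta_t^2$. Thus both $\|I-\eta_tH\|_2$ and its square are at most $q_t=1-m\eta_t+L^2\eta_t^2$. Since $\mathrm E(\zeta_t\mid\mathcal F_{t-1})=0$,

$$\mathrm E|y_t|^2\le q_t\,\mathrm E|y_{t-1}|^2+c\eta_t^2/K,\qquad\mathrm E|z_t|\le q_t\,\mathrm E|z_{t-1}|+c\eta_t^2.$$

Lemma 1 gives $\mathrm E|y_t|^2\lesssim\eta_t/K$ and $\mathrm E|z_t|\lesssim\eta_t$, which proves (3). ∎

**PROOF OF THEOREM 1.** Divide (2) by $\eta_t$ and sum over $t\le T$:

$$TH\bar\theta_T=A_T+H(\bar x_T-\bar x_0)-\sum_{t=1}^T\zeta_t-\sum_{t=1}^TR_t. \tag{S.6}$$

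Here, by summation by parts,

$$A_T=\sum_{t=1}^T\frac{\bar x_{t-1}-\bar x_t}{\eta_t}=\frac{\bar x_0}{\eta_1}-\frac{\bar x_T}{\eta_T}+\sum_{t=1}^{T-1}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\bar x_t.$$

Since $0\le\eta_{t+1}^{-1}-\eta_t^{-1}\le t^{\alpha-1}/D$, the bound (3) gives

$$\mathrm E|A_T|\lesssim T^{\alpha/2}K^{-1/2}+\log T. \tag{S.7}$$

The vectors $\zeta_t-K^{-1/2}\epsilon_t$ are martingale differences. Each is a sum of $K$ conditionally independent centered terms. Assumption 3.1 and Lemma 2 therefore give

$$\mathrm E\Big|\sum_{t=1}^T(\zeta_t-K^{-1/2}\epsilon_t)\Big|^2\le L^2\sum_{t=1}^T\sum_kw_k^2\,\mathrm E|x_{t-1}^k|^2\lesssim\Gamma_T/K. \tag{S.8}$$

Finally, $\sum_{t\le T}\mathrm E|R_t|\lesssim\Gamma_T$ and $\mathrm E|H(\bar x_T-\bar x_0)|\lesssim1$. Each of $1$, $\log T$ and $\sqrt{\Gamma_T/K}$ is $\lesssim\Gamma_T$. Multiplying (S.6) by $\sqrt{K/T}$ proves (4).

Under the conditions of (ii), the right side of (4) tends to zero and $\|S^{-1/2}\|_2\le\ell^{-1/2}$. For each $T$, the vectors $S^{-1/2}\epsilon_t$, $t\le T$, are i.i.d. and centered, with identity covariance and uniformly bounded moments of order $2+\delta$. Their Lyapunov ratio is thus $O(T^{-\delta/2})$. Lyapunov's central limit theorem for triangular arrays gives $-S^{-1/2}Z_T\xrightarrow{d}\mathcal N(0,I)$, and (5) follows. ∎

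### S2. The hypotheses of Theorem 3 of GC

We write GC-$n$ for Assumption $n$ of GC. The interior condition was discussed in Section 4, and $\sup_K|\theta_K^*|<\infty$ is a hypothesis of their theorem. Our Assumptions 2.1, 2.3 and 3.3 restate their conditions on the connection matrix, GC-2.2 and GC-4.3.

*Assumption 3.1.* The first inequality is GC-4.1. For the second, GC-3.1 bounds the variance of $\nabla f_k(0;\xi^k)$ by $\sigma^2+L_\xi|\nabla F_k(0)|^2$, and GC-3.3 bounds $|\nabla F_k(0)|$.

*Assumption 3.2.* GC-3.4 has two cases. In the first, the $F_k$ are $\mu$-strongly convex with $\mu>0$, and we take $m=\mu$. In the second, $F$ is convex, $\Phi$ has finite diameter $R_d$, and $H\succeq\mu_*I$. Put $s=\min\{1,\mu_*/(L_HR_d)\}$. For $x\in\Phi$, convexity and (S.2) give

$$\nabla F(x)^\top x\ge\nabla F(sx)^\top x\ge s\mu_*|x|^2-\tfrac12L_Hs^2|x|^3\ge\tfrac12s\mu_*|x|^2.$$

So we take $m=s\mu_*/2$.

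*Assumption 4.1.* GC-4.2 contains the moment bound and states that each client's noise covariance satisfies $S_k\succeq\ell I$. Since $K\sum_kw_k^2\ge1$, we get $S=K\sum_kw_k^2S_k\succeq\ell I$.

This completes the proof of Theorem 3 of GC.

### S3. Proofs for Section 5

**PROOF OF THEOREM 2.** Let $\Delta=\sqrt{TK}\,\bar\theta_T$. Since $\Lambda\to0$ and $\mathrm E|Z_T|^2\lesssim1$, the bound (4) gives $\Delta=O_p(1)$. Sum the identity $\bar g_t=H\bar x_{t-1}+\zeta_t+a_t$ and apply (S.5) and (S.8):

$$\sqrt{K/T}\sum_{t=1}^T\bar g_t=H\Delta+Z_T+O_p(\Lambda).$$

Consequently,

$$\sqrt{TK}\,\hat\theta_T^{\rm os}=(I-\widehat H^{-1}H)\Delta-\widehat H^{-1}\{Z_T+o_p(1)\}=-H^{-1}Z_T+o_p(1).$$

Lyapunov's theorem applies as before. ∎

*The step size condition of GC.* They assume $D>2/\mu_{R_d}$, with $\mu_{R_d}$ defined in their (17). It suffices to find an admissible $m\ge\mu_{R_d}$. In the strongly convex case, $\mu_{R_d}\le\mu=m$.

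In the other case, put $z=B_{\rm G}R_d$, where $B_{\rm G}$ is their self-concordance constant. Then

$$\mu_{R_d}\le\frac{\mu_*}{8+32z^2/9}\le\frac{\mu_*}{1+z}.$$

Let $\varphi(u)=F(ux)$ for $x\in\Phi$. Self-concordance along the segment from $x$ to $0$ gives $\varphi'''\ge-z\varphi''$ on $[0,1]$. Integrating as in Bach (2010),

$$\nabla F(x)^\top x=\int_0^1\varphi''(u)\,du\ge\mu_*|x|^2\int_0^1e^{-zu}\,du\ge\frac{\mu_*|x|^2}{1+z}.$$

So $m=\mu_*/(1+z)$ is admissible.

*The plug-in Hessian of GC.* This estimator is

$$\widehat H=\frac1n\sum_{t=T-n+1}^T\sum_kw_k\nabla^2f_k(\tilde\theta_{t-1}^k;\xi_t^k),$$

where $n$ is a window length and $\tilde\theta_t^k$ is the running time average of client $k$. GC-4.4 states that $\nabla^2f_k$ is Lipschitz in mean square at $0$ and has bounded variance there.

By Lemma 2, $\sum_kw_k\mathrm E|\tilde\theta_t^k|\lesssim\sqrt{\eta_t}$. Evaluating all the Hessians at $0$ therefore changes $\widehat H$ in $L^1$ by at most a constant times

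$$\frac1n\sum_{t=T-n+1}^T\sqrt{\eta_t}\le\frac1T\sum_{t=1}^T\sqrt{\eta_t}\to0.$$

The resulting average has mean $H$ and entrywise variance $O(1/(Kn))$. Hence $\widehat H$ is consistent whenever $Kn\to\infty$.

**PROOF OF PROPOSITION 1.** Take $d=1$, $\Phi=[-2,2]$, $\hat\theta_0=0$, $w_k=1/K$, $\tau=1$ and $C=(I+J)/2$. Take $D=4$ and $\gamma=143$, so that $\eta_t\le1/3$ for $t\ge1$. Let $\sigma_k=(-1)^k$, let the $\xi_t^k$ be uniform on $\{-1,1\}$, and set

$$f_k(\theta;\xi)=\tfrac12(2+\sigma_k)\theta^2-(\sigma_k+\xi)\theta.$$

Then $F(\theta)=\theta^2$, $\theta_K^*=0$, $\widehat H=H=2$, $S=S_k=1$ and $\mathrm E\epsilon_1^4\le3$. The gradients are bounded on $\Phi$, and the Hessians are the constants $1$ and $3$. The constant $\mu_{R_d}$ of GC equals $2/3$, so their conditions $D>2/\mu_{R_d}$ and $\eta_1\le D/(D\mu_{R_d}-1)$ hold. Thus all the assumptions are met.

A local step from $x\in\Phi$ produces a convex combination of $x$ and $(\sigma_k+\xi)/(2+\sigma_k)\in\Phi$. The projection therefore never acts. With $V_t=K^{-1}\sum_k\sigma_kx_t^k$, we have

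$$R_t=a_t=V_{t-1},\qquad\zeta_t=K^{-1/2}\epsilon_t.$$

The vector $(\sigma_k)$ is an eigenvector of $C$ with eigenvalue $1/2$, so (1) gives

$$2V_t=V_{t-1}+\eta_t(1+e_t),\qquad e_t=\frac1K\sum_k\sigma_k\xi_t^k-2V_{t-1}-\bar x_{t-1}.$$

By Lemma 2, $\mathrm E|V_t|\lesssim\sqrt{\eta_t}$ and $\mathrm E|e_t|\lesssim K^{-1/2}+\sqrt{\eta_t}$. Summing the recursion, and using $V_0=0$ and $K,\Gamma_T\to\infty$, we get

$$\sum_{t=1}^TR_t=\Gamma_T+\sum_{t=1}^T\eta_te_t-2V_T=\Gamma_T\{1+o_p(1)\}. \tag{S.9}$$

If $\alpha<1$, then $\log T=o(\Gamma_T)$, and (6) follows from (S.6), (S.7) and (S.9). If $\alpha=1$, it follows from (S.9) and the identity

$$TH\hat\theta_T^{\rm os}=H(\bar x_T-\bar x_0)-\sum_{t=1}^T\zeta_t-\sum_{t=1}^TR_t.\qquad∎$$
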